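# Randomized Learning of Multiplicity Tree Automata with a Square-Root Query Dependence on Counterexample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries needed to learn a multiplicity tree automaton over an arbitrary field in Angluin's exact model. Let the target be nonzero, with a minimal automaton $A$ of $r$ states, and let $p\ge2$ bound the arities. When trees are exchanged as directed acyclic graphs (DAGs) and counterexamples have at most $s$ nodes, the best published bound we know is $O(|A|^2+|A|s)$ membership queries. We show that the dependence on $s$ can be made sublinear. Our randomized algorithm always returns a minimal automaton. It asks at most $r$ equivalence queries and, in expectation, at most $|A|+r^2(\sqrt{ps}+p)$ membership queries. It runs in polynomial time when field operations have unit cost. For counterexamples compressed by straight-line tree grammars, the same bound holds with $\sqrt{prs}$ in place of $\sqrt{ps}$. For DAGs we also give a deterministic variant whose dependence on $s$ is $s/\log s$.

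**Keywords:** multiplicity tree automata, exact learning, query complexity, compressed trees, local search.

## 1 Introduction

Many quantities attached to hierarchical data, such as the probability of a parse tree or the number of occurrences of a pattern, can be computed from the leaves to the root by multilinear maps. The corresponding machines are the multiplicity tree automata of Berstel and Reutenauer [BR82]. Their inference has been studied in the model of Angluin [Ang87], in which a learner asks for values of the target and submits hypotheses that are either accepted or refuted by a counterexample. For strings, Beimel et al. [BBB+00] gave a polynomial algorithm, and Bisht et al. [BBM06] determined the number of membership queries up to a logarithmic factor.

The first algorithm for trees is due to Habrard and Oncina [HO06]. For a target whose minimal automaton $A$ has $r$ states, their main theorem gives $r$ equivalence queries and $|A|m$ membership queries, where $m$ is the number of nodes of the largest counterexample. Marušić and Worrell [MW15] observed that even the smallest counterexample may be exponentially large. They therefore let the learner and the oracles exchange DAGs, and they obtained $O(|A|^2+|A|s)$ membership queries for counterexamples of DAG size $s$. Both bounds are linear in the size of the counterexample as it is written.

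In this paper we show that a square-root dependence suffices. The table lists the bounds for a nonzero target over any field, where $p\ge 2$ bounds the arities. Membership queries are written in the same format as counterexamples. All our algorithms ask at most $r$ equivalence queries, always return a minimal automaton, and run in polynomial time with unit-cost field operations.

| Algorithm | Counterexamples | Membership queries |
|---|---|---|
| [HO06] | trees of size $m$ | $\lvert A\rvert\, m$ |
| [MW15] | DAGs of size $s$ | $O(\lvert A\rvert^2+\lvert A\rvert s)$ |
| Theorem 2(a), in expectation | DAGs of size $s$ | $\lvert A\rvert+r^2(\sqrt{ps}+p)$ |
| Theorem 2(b), in expectation | grammars of size $s$ | $\lvert A\rvert+r^2(\sqrt{prs}+p)$ |
| Theorem 2(c), deterministic | DAGs of size $s$ and tree size $m$ | $\lvert A\rvert+O\big(pr^2\min\{s/\log 2s,\ \log 2m\}\big)$ |

For a fixed alphabet of maximal arity $p\ge2$, our first bound is $(1+o(1))|A|$ whenever $s=o(r^{2p-2})$. We prove that this leading term is optimal over $\mathbb R$, $\mathbb C$ and finite fields, among learners that are always correct and ask at most $r$ equivalence queries.

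The usual way to save queries on a counterexample is the binary search of Rivest and Schapire [RS93]. It gives the term $\log m$ above, but for a compressed counterexample $\log m$ can be linear in $s$. We proceed differently. To a counterexample we attach a family of *probes*, each of which compares one value of the target with a prediction. From a failed probe we can cheaply reach either a failed probe lower in the counterexample or a new state. Finding a state thus becomes a local search problem, to which we apply Aldous's technique of starting a descent at the best point of a random sample [Ald83, Aar06]. As far as we know, this use of local search in automata learning is new.

Other ingredients are also borrowed. Growing an invertible table by one row and one column at a time comes from the string case [BBB+00, BBM06]. Working with the subtrees of a DAG is the approach of [MW15]. Our $s/\log s$ search is a version of the pebbling strategy of Dymond and Tompa [DT85], whose recursion goes back to [PTC77].

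Section 2 fixes the notation and the compressed formats. Section 3 explains how a failed probe leads to a larger invertible submatrix of the Hankel matrix. Section 4 contains the learning algorithm, its analysis and the lower bound.

## 2 Background

Let $F=F_0\cup\dots\cup F_p$ be a finite ranked alphabet, where $F_q$ contains the symbols of arity $q$. We assume that $F_0\neq\emptyset$ and $p\ge2$. The other sets $F_q$ may be empty, so strings are a special case. The set of trees over $F$ is written $M(F)$, and $K$ is a commutative field.

### 2.1 Recognizable Tree Series

Elements of $K^d$ are row vectors. We write $u_1,\dots,u_d$ for the canonical basis and $[x]_i$ for the $i$th coordinate of $x$.

**Definition 1.** A *multiplicity tree automaton* (MTA) with $d$ states consists of a $q$-linear map $\mu(f):(K^d)^q\to K^d$ for each $f\in F_q$, and of a column vector $\lambda$. The map $\mu$ is extended to trees by
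$$\mu(f(t_1,\dots,t_q))=\mu(f)(\mu(t_1),\dots,\mu(t_q)).$$
The MTA *represents* the series $t\mapsto\mu(t)\lambda$. A series $S:M(F)\to K$ is *recognizable* if some MTA represents it.

The size of an MTA $A$ with $r$ states is its number of coefficients:
$$|A|=r+\sum_{q=0}^p|F_q|\,r^{q+1}.$$

### 2.2 Contexts

A *context* is a tree in which exactly one leaf carries an extra symbol $\square$. If $g$ is a tree or a context and $c$ is a context, then $g\cdot c$ is the result of replacing $\square$ in $c$ by $g$. This operation is associative. In an MTA, a context $c$ acts linearly on the vector placed at $\square$. We write $\mu(c)$ for the matrix of this action, so that
$$\mu(t\cdot c)=\mu(t)\mu(c),\qquad \mu(c\cdot c')=\mu(c)\mu(c').$$

### 2.3 Compressed Trees

**Definition 2.** A (straight-line) *grammar* of size $n$ is a sequence $g_1,\dots,g_n$ of trees and contexts. Each is defined from earlier members of the sequence by one of the following rules:

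- (G1) the tree $f(t_1,\dots,t_q)$, with $q\ge 0$;
- (G2) the context $f(t_1,\dots,t_{l-1},\square,t_{l+1},\dots,t_q)$;
- (G3) the tree $t\cdot c$;
- (G4) the context $c'\cdot c$.

The last member $g_n$ is a tree, and the grammar represents it. A *DAG* is a grammar that uses only (G1). Its members are called *nodes*.

These are the usual linear tree grammars with one parameter [LMS12]. A tree with $m$ nodes has a DAG of size at most $m$. A complete binary tree on two symbols has a DAG of logarithmic size. Grammars can also compress long unary chains, which DAGs cannot.

## 3 Hankel Matrix and Counterexamples

### 3.1 The Hankel Matrix

The *Hankel matrix* $H$ of a series $S$ has a row for each tree $t$, a column for each context $c$, and entries $H_{t,c}=S(t\cdot c)$.

**Theorem 1 ([BL83, HO06]).** *If $S$ is recognizable, the least number of states of an MTA representing $S$ equals $\operatorname{rank}(H)$.*

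From now on $S$ is the recognizable target and $r=\operatorname{rank}(H)$.

**Definition 3.** A *table of order $d$* consists of trees $e_1,\dots,e_d$, contexts $c_1=\square,c_2,\dots,c_d$, and the matrix $P=(S(e_i\cdot c_j))_{i,j}$, which is required to be invertible. The *coordinates* of a tree $t$ are
$$\rho(t)=\big(S(t\cdot c_1),\dots,S(t\cdot c_d)\big)P^{-1}.$$
The *hypothesis* of the table is the MTA with $d$ states in which $\lambda$ is the first column of $P$ and
$$\mu(f)(u_{i_1},\dots,u_{i_q})=\rho(f(e_{i_1},\dots,e_{i_q})).\tag{1}$$

Clearly $d\le r$ and $\rho(e_i)=u_i$. In contrast with the hierarchical generators of [HO06], the trees $e_i$ need not be closed under subtrees. Unless stated otherwise, $\mu$ and $\lambda$ refer to the hypothesis. Thus $\mu(t)$ can be computed without queries, whereas $\rho(t)$ depends on the target.

### 3.2 Enlarging a Table

**Lemma 1.** *Suppose that a tree $t$ and a context $c$ satisfy*
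$$S(t\cdot c)\ne\sum_{i=1}^d[\rho(t)]_i\,S(e_i\cdot c).\tag{2}$$
*Then appending $e_{d+1}=t$ and $c_{d+1}=c$ gives a table of order $d+1$. Its matrix can be computed from $P$, $\rho(t)$ and the values of $S$ in (2).*

*Proof.* The new row is $(\rho(t)P,\ S(t\cdot c))$, and the other new entries are the $S(e_i\cdot c)$. Subtract from the new row the combination of the first $d$ rows with coefficients $\rho(t)$. Its first $d$ entries vanish, and its last entry is nonzero by (2). Since $P$ is invertible, so is the enlarged matrix. ∎

Algorithm 1 finds such a pair when one transition of the hypothesis disagrees with the target, that is, when
$$S(f(t_1,\dots,t_q)\cdot c_j)\ne\big[\mu(f)(\rho(t_1),\dots,\rho(t_q))\,P\big]_j.\tag{3}$$
It uses the multilinear form $\varphi(x_1,\dots,x_q)=[\mu(f)(x_1,\dots,x_q)P]_j$.

> **Algorithm** `extend`
>
> **input:** a table, its hypothesis, and $f,t_1,\dots,t_q,j$ satisfying (3), with the left side of (3) and all $\rho(t_l)$ known
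>
> **output:** a table of order $d+1$
>
> 1. Set $(w_1,\dots,w_q)\leftarrow(t_1,\dots,t_q)$ and $l\leftarrow1$.
> 2. Set $c\leftarrow f(w_1,\dots,w_{l-1},\square,w_{l+1},\dots,w_q)\cdot c_j$. Query $S(e_i\cdot c)$ for $i=1,\dots,d$.
> 3. If $w_l$ and $c$ satisfy (2), append them to the table and halt.
> 4. Choose $i$ with $S(e_i\cdot c)\neq\varphi(\rho(w_1),\dots,\rho(w_{l-1}),u_i,\rho(w_{l+1}),\dots,\rho(w_q))$.
> 5. Set $w_l\leftarrow e_i$ and $l\leftarrow l+1$. Go to 2.

*Algo. 1: From an incorrect transition to a new state.*

**Lemma 2.** *Algorithm `extend` returns a table of order $d+1$ after at most $pd$ queries for values of $S$.*

*Proof.* We maintain the invariant that the value $S(f(w_1,\dots,w_q)\cdot c_j)$ is known and that
$$S(f(w_1,\dots,w_q)\cdot c_j)\ne\varphi(\rho(w_1),\dots,\rho(w_q)).\tag{4}$$
Initially this is (3). The left side of (4) is $S(w_l\cdot c)$, so step 3 needs no further query. If the algorithm halts there, Lemma 1 applies.

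Otherwise the left side of (4) equals $\sum_i[\rho(w_l)]_iS(e_i\cdot c)$. By linearity in the $l$th argument, the right side equals $\sum_i[\rho(w_l)]_i\,\varphi(\dots,u_i,\dots)$. The two sums differ, so the index required in step 4 exists. Since $\rho(e_i)=u_i$, step 5 preserves the invariant.

If $l$ reached $q+1$, every $w_l$ would be one of the $e_i$, and (4) would contradict (1). The same remark shows that (3) is impossible for $q=0$. Hence the algorithm halts within $q\le p$ iterations, each of which asks $d$ queries. ∎

### 3.3 Probes

Let $g_1,\dots,g_n$ be a grammar for a counterexample $z=g_n$, so that $S(z)\ne\mu(z)\lambda$.

**Definition 4.** The *probes of level $\ell$* are the following triples $(w,\pi,j)$, where $w$ is a tree and $\pi\in K^d$:

- if $g_\ell$ is a tree, the $d$ triples $(g_\ell,\ \mu(g_\ell),\ j)$ with $1\le j\le d$;
- if $g_\ell$ is a context, the $d^2$ triples $(e_i\cdot g_\ell,\ u_i\mu(g_\ell),\ j)$ with $1\le i,j\le d$.

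A probe *fails* if $S(w\cdot c_j)\ne[\pi P]_j$.

Probes of different levels are regarded as distinct. A DAG has $dn$ probes and a grammar has at most $d^2n$. Checking a probe takes one query. We use two immediate facts:

- The probe $(z,\mu(z),1)$ fails, because $c_1=\square$ and $\lambda$ is the first column of $P$.
- If none of $(w,\pi,1),\dots,(w,\pi,d)$ fails, then $\rho(w)=\pi$.

**Lemma 3.** *Suppose that a probe of level $\ell$ has been checked and fails. After checking at most $pd$ probes, we either find a failed probe of smaller level, or can build a table of order $d+1$ with at most $pd$ further queries.*

*Proof.* Let $(w,\pi,j)$ be the probe. We distinguish cases according to the rule that defines $g_\ell$.

*Rule (G1).* Here $w=f(t_1,\dots,t_q)$ and $\pi=\mu(f)(\mu(t_1),\dots,\mu(t_q))$. Check the at most $pd$ probes of $t_1,\dots,t_q$, all of which have smaller level. If none fails, then $\rho(t_l)=\mu(t_l)$ for every $l$. The failure of $(w,\pi,j)$ is then exactly (3), and we call `extend`.

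*Rule (G2).* For some $i$ we have
$$w=f(t_1,\dots,e_i,\dots,t_q),\qquad\pi=\mu(f)(\mu(t_1),\dots,u_i,\dots,\mu(t_q)).$$
Check the probes of the $q-1$ trees in the rule. If none fails, then (3) holds again because $\rho(e_i)=u_i$, and we call `extend`.

*Rules (G3) and (G4).* Here $g_\ell=g\cdot c$ for earlier members $g$ and $c$. Thus $w=w'\cdot c$ and $\pi=\pi'\mu(c)$, where $(w',\pi')$ is $(g,\mu(g))$ if $g$ is a tree and is some $(e_i\cdot g,u_i\mu(g))$ if $g$ is a context. Check the $2d\le pd$ probes
$$(w',\pi',k)\quad\text{and}\quad(e_k\cdot c,\ u_k\mu(c),\ j),\qquad k=1,\dots,d.$$
They all have smaller level. If none fails, then $\rho(w')=\pi'$ and
$$\sum_{k=1}^d[\rho(w')]_k\,S(e_k\cdot c\cdot c_j)=\sum_{k=1}^d[\pi']_k\,[u_k\mu(c)P]_j=[\pi P]_j\ne S(w'\cdot c\cdot c_j).$$
So Lemma 1 applies to $w'$ and $c\cdot c_j$, and all the values it needs are known. ∎

## 4 Inference Algorithm

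The learner knows $F$ and $K$, but not $r$. A *membership query* on a tree $t$ returns $S(t)$. An *equivalence query* on an MTA returns YES if it represents $S$, and otherwise returns a counterexample. The counterexample is arbitrary and may depend on the whole past interaction. As in [MW15], membership queries may be written in the format used for counterexamples. Field operations, equality tests in $K$ and uniform random choices have unit cost.

Repeated use of Lemma 3, starting from $(z,\mu(z),1)$, always enlarges the table, but it may visit every level. Algorithm 2 first looks for a better starting point, following [Ald83].

> **Algorithm** `search`
>
> **input:** a table of order $d$, its hypothesis, and a grammar for a counterexample $z$
>
> **output:** a table of order $d+1$
>
> 1. List the $N$ probes by increasing level, breaking ties in a fixed way.
> 2. Check $(z,\mu(z),1)$. Draw $T=\lfloor\sqrt{pdN}\rfloor$ probes independently and uniformly, and check them.
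> 3. Let $x$ be the earliest probe of the list that was found to fail.
> 4. Apply Lemma 3 to $x$. If it gives a larger table, halt. Otherwise let $x$ be the failed probe it gives, and repeat this step.

*Algo. 2: Randomized analysis of a counterexample.*

**Lemma 4.** *Algorithm `search` always returns a table of order $d+1$. Its expected number of membership queries is at most $2\sqrt{pdN}+2pd+1$.*

*Proof.* The probe $x$ in step 3 exists because $(z,\mu(z),1)$ fails. The set of failing probes is determined before the sample is drawn. Let $R$ be the rank of the initial $x$ within this set, in the order of the list. Each repetition of step 4 moves to an earlier failing probe. Hence step 4 is executed at most $R$ times, and its last execution enlarges the table.

If $R>k\ge1$, the sample has missed the first $k$ failing probes. This has probability at most $(1-k/N)^T$. Therefore
$$\mathbb E[R]\le1+\sum_{k=1}^{N}\Big(1-\frac kN\Big)^T\le1+N\int_0^1(1-y)^T\,dy=1+\frac N{T+1}.$$
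Step 2 asks $T+1$ queries. Each execution of step 4 checks at most $pd$ probes, and the last one asks at most $pd$ further queries. The expected total is thus at most
$$T+1+pd\Big(1+\frac N{T+1}\Big)+pd.$$
The claim follows from $T\le\sqrt{pdN}\le T+1$. ∎

We next give two deterministic replacements for `search` on DAGs. Call a tree $t$ *wrong* if $\mu(t)\ne\rho(t)$. A *test* decides whether a tree is wrong, using $d$ queries. A wrong tree is *critical* if none of its immediate subtrees is wrong. A counterexample is wrong. A critical tree satisfies (3) for some $j$, with $\rho(t_l)=\mu(t_l)$ for all $l$, so it can be passed to `extend`.

**Lemma 5.** *Given a DAG of size $n$ for a counterexample, a critical subtree can be found deterministically in polynomial time with at most $20pn/(5+\log_2n)$ tests.*

*Proof.* Pad the sequence of nodes with isolated dummy nodes until its length is $2^{\lceil\log_2n\rceil}$, and halve it recursively into blocks. An *edge* joins a node to one of its children. For a block $I$ of length $2^k$, let $\omega(I)$ be $p|I|$ plus the number of edges with both ends in $I$. Then $p|I|\le\omega(I)\le2p|I|$.

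We define a procedure that takes a wrong node $v\in I$ and returns a wrong node of $I$ with no wrong child in $I$. For $k=0$ it returns $v$. For $k\ge1$, let $I_0$ and $I_1$ be the earlier and later halves of $I$, and let $x$ be the number of edges between them. If $v\in I_0$, we recurse in $I_0$. This is correct because nodes of $I_0$ have no children in $I_1$. If $v\in I_1$, there are two cases.

1. If $x\ge\omega(I)/(k+5)$, recurse in $I_1$ to obtain a node $v'$, and test its children in $I_0$. If one is wrong, recurse from it in $I_0$. Otherwise return $v'$.
2. If $x<\omega(I)/(k+5)$, test the at most $x$ nodes of $I_0$ that have a parent in $I_1$. If one is wrong, recurse from it in $I_0$. Otherwise recurse from $v$ in $I_1$.

In both cases the node returned has the required property.

Let $U(I)$ be $p$ plus the worst-case number of tests, and write $\omega=\omega(I)$. We show by induction that $U(I)\le5\omega/(k+5)$. For $k=0$ both sides equal $p$. For $k\ge1$ we have $\omega=\omega(I_0)+\omega(I_1)+x$. Each half has weight at most twice that of the other, and hence at most $2\omega/3$. In the first case,
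$$U(I)\le U(I_0)+U(I_1)\le\frac{5(\omega-x)}{k+4}\le\frac{5\omega}{k+5}.$$
In the second case, since $k\ge1$,
$$U(I)\le x+\max\{U(I_0),U(I_1)\}\le\frac{\omega}{k+5}+\frac{10\,\omega}{3(k+4)}\le\frac{5\omega}{k+5}.$$
Both estimates also cover a start in $I_0$. Finally, apply the procedure to the root and the whole sequence, for which $\omega\le4pn$ and $k\ge\log_2n$. ∎

**Lemma 6.** *Given a DAG for a counterexample that has $m$ nodes as a tree, a critical subtree can be found deterministically in polynomial time with at most $2p\ln m+1$ tests.*

*Proof.* We work with positions in the tree. We keep a position $v$ whose subtree is wrong, initially the root. Let $Z$ be the set of positions at or below $v$ that do not lie at or below a position tested and found not wrong. For a position $x$, let $\nu(x)$ count the elements of $Z$ at or below $x$. If $|Z|=1$, no child of $v$ is wrong, and we stop.

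Otherwise, walk down from $v$ as long as some child has $\nu>|Z|/2$. The walk ends at a position $x$ with $\nu(x)\ge(|Z|+1)/2$. A child $y$ of $x$ with the largest $\nu$ satisfies
$$\frac{|Z|-1}{2p}\le\nu(y)\le\frac{|Z|}2.$$
Test the subtree at $y$. If it is wrong, set $v\leftarrow y$. If not, $Z$ loses $\nu(y)$ elements. In either case $|Z|-1$ is multiplied by at most $1-1/(2p)$, which gives the bound on the number of tests.

The DAG need not be unfolded. A position is a path in it, and $\nu$ is computed from the sizes of subtrees and the list of positions already tested. ∎

> **Algorithm** `Learn`
>
> **input:** membership and equivalence oracles for $S$
>
> **output:** a minimal MTA for $S$
>
> 1. Query $S(a)$ for all $a\in F_0$. If some $S(a)\neq0$, form the table with $e_1=a$ and $c_1=\square$, and go to 4.
> 2. Submit the MTA with no states. If the answer is YES, output it and halt. Otherwise query the value of the counterexample $z$, form the table with $e_1=z$ and $c_1=\square$, and build its hypothesis.
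> 3. Enlarge the table by applying `search` to $z$.
> 4. Build the hypothesis by (1), reusing the answers of earlier rounds.
> 5. Submit the hypothesis. If the answer is YES, output it and halt. Otherwise let $z$ be the counterexample and go to 3.

*Algo. 3: The inference algorithm.*

In the *deterministic variant*, step 3 queries $S(z)$, finds a critical subtree by whichever of Lemmas 5 and 6 has the smaller bound, and calls `extend`. If $S=0$, the algorithm stops after $|F_0|$ membership queries and one equivalence query. Our main theorem covers all other targets.

**Theorem 2.** *Let $K$ be any field, and let $S\ne0$ be a recognizable series over an alphabet with arities at most $p$, where $p\ge2$. Let $A$ be a minimal MTA for $S$, with $r$ states. Algorithm `Learn` always returns a minimal MTA for $S$ after at most $r$ equivalence queries. It asks at most*
$$|A|+r^2(G+p)$$
*membership queries, where $G$ is as follows.*

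*(a) If the counterexamples are DAGs of size at most $s$, the bound holds in expectation with $G=\sqrt{ps}$.*

*(b) If they are grammars of size at most $s$, it holds in expectation with $G=\sqrt{prs}$.*

*(c) If they are DAGs of size at most $s$ representing trees of at most $m$ nodes, it holds in the worst case for the deterministic variant, with*
$$G=\min\Big\{\frac{10ps}{5+\log_2s},\ p\ln m\Big\}.$$

*With unit-cost field operations, the running time is polynomial in $|A|$, $p$ and $s$. The membership queries are DAGs in (a) and (c), and grammars in (b), of size $O(rs)$. If the counterexamples are written as trees of size at most $m$, the queries can be written as trees of size $O(prm)$.*

*Proof.* We first check that $z$ is a counterexample whenever step 3 is entered. After step 5 this is clear. After step 2 we have $S(z)\ne0$ and $\mu(a)=S(a)/S(z)=0$ for all $a\in F_0$. By multilinearity the hypothesis then represents the zero series, so $z$ is a counterexample to it.

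Each execution of step 3 increases the order by one, and the order cannot exceed $r$. Hence the algorithm halts. The accepted hypothesis represents $S$, so by Theorem 1 it has exactly $r$ states. Step 3 is therefore executed once for each order $d=1,\dots,r-1$.

If step 2 is skipped, equivalence queries are asked at the orders $1,\dots,r$. Otherwise they are asked in step 2 and at the orders $2,\dots,r$. In both cases there are $r$ of them, including the last.

We now count membership queries. The trees $e_i$ and the contexts $c_j$ are never changed once chosen. All hypotheses together thus need only the values $S(f(e_{i_1},\dots,e_{i_q})\cdot c_j)$ with indices at most $r$. These include the values asked in step 1, and there are at most
$$\sum_{q=0}^p|F_q|\,r^{q+1}=|A|-r$$
of them. Step 2 asks at most one more.

At order $d$, step 3 costs at most $2d(G+p)+1$ queries:

- In (a) we have $N\le ds$, so $\sqrt{pdN}\le dG$ and Lemma 4 gives this bound in expectation.
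- In (b) we have $N\le d^2s$ and $d\le r$, so again $\sqrt{pdN}\le dG$.
- In (c) we use one query for $S(z)$, at most $2G+1$ tests, and at most $pd$ queries in `extend`. The sum is at most $d(2G+1+p)+1\le2d(G+p)+1$.

In (a) and (b) the sample is drawn after the counterexample is received. The bound therefore holds conditionally on every history, and the expectations can be added even when the oracle is adaptive. The total is at most
$$(|A|-r)+1+\sum_{d=1}^{r-1}\big(2d(G+p)+1\big)=|A|+r(r-1)(G+p).$$

It remains to bound the sizes of the queries. For DAG counterexamples, each $e_i$ is a leaf or a subtree of a counterexample. Each new context is obtained by inserting one symbol at the hole of an earlier context, and the other arguments of this symbol are again such trees. A query thus consists of nodes of at most $r$ counterexamples and $O(r)$ further nodes. It has DAG size $O(rs)$ and tree size $O(prm)$. For grammars, each enlargement and each query adds $O(1)$ rules to those already stored, so the size is again $O(rs)$.

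Apart from the searches, the algorithm only inverts matrices of order at most $r$ and evaluates the hypothesis rule by rule. In `search`, step 4 is executed at most $s$ times, since the level decreases. The running time is therefore polynomial. ∎

We finally examine the term $|A|$. Marušić and Worrell [MW15] proved lower bounds linear in $|A|$ by counting the coefficients that remain free once a basis is fixed. We use the same idea to obtain the constant $1$ for randomized learners over the fields below. Over $\mathbb R$ and $\mathbb C$, the steps of a learner are assumed to be Borel measurable, as arithmetic operations and comparisons are.

**Proposition 1.** *Suppose that $F$ has a symbol of positive arity, and let $r\ge1$. Consider a randomized learner that halts almost surely and whose output is always correct. There are a target of rank $r$ and an equivalence oracle for which its expected number of membership queries is at least*

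- *$|A|-r^2-r$, if $K$ is $\mathbb R$ or $\mathbb C$;*
- *$|A|-r^2-r-r\log_\kappa|A|$, if $K$ has $\kappa<\infty$ elements and the learner asks at most $r$ equivalence queries on targets of rank $r$.*

*Proof.* In this proof $\mu$ and $\lambda$ describe the target. Choose $a\in F_0$ and a symbol $f$ of positive arity. Put $\gamma=f(\square,a,\dots,a)$ and $b_i=a\cdot\gamma^{i-1}$. Consider the MTAs with $r$ states such that
$$\mu(a)=u_1,\qquad\mu(f)(u_i,u_1,\dots,u_1)=u_{i+1}\ \ (i<r),\qquad\lambda=u_r^{\top}.$$
The remaining $D=|A|-r^2-r$ coefficients form a vector $\theta\in K^D$. Let $S_\theta$ be the series represented. For each tree $t$, the value $S_\theta(t)$ is a polynomial in $\theta$.

We have $\mu(b_i)=u_i$ for $i\le r$. The matrix $P=(S_\theta(b_i\cdot\gamma^{j-1}))_{i,j\le r}$ has ones on its antidiagonal and zeros above it. It is thus invertible, and $S_\theta$ has rank $r$. Moreover $(S_\theta(t\cdot\gamma^{j-1}))_{j\le r}=\mu(t)P$ for every tree $t$.

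Let $W$ be the set of trees $h(b_{i_1},\dots,b_{i_q})\cdot\gamma^{j-1}$ with $h\in F$ and all indices at most $r$. The values of $S_\theta$ on $W$ include the entries of $P$, so they determine $\theta$. Also $|W|<|A|$. The equivalence oracle returns the first counterexample in a fixed enumeration of $M(F)$ that begins with $W$.

Suppose that $K$ is finite. Fix random choices for which the learner halts on every $S_\theta$, as almost all choices do. The interactions form a decision tree with one leaf for each $\theta$. A membership query has at most $\kappa$ answers. An equivalence query has at most $|W|+1\le|A|$ answers, since at most one $S_\theta$ agrees with the hypothesis on all of $W$. If $Q(\theta)$ is the number of membership queries, Kraft's inequality gives
$$\sum_\theta\kappa^{-Q(\theta)}|A|^{-r}\le1.$$
By convexity, the average of $Q(\theta)$ is at least $D-r\log_\kappa|A|$. Averaging over the random choices gives the claim.

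Suppose that $K$ is $\mathbb R$ or $\mathbb C$, and fix the random choices. Record the sequence of query types, the trees queried and the answers to equivalence queries. There are countably many finite records. Take the record of a halting run with membership queries $t_1,\dots,t_Q$, where $Q<D$, and let $\Theta$ be the measurable set of the $\theta$ that produce it.

The record and the values $\Phi(\theta)=(S_\theta(t_1),\dots,S_\theta(t_Q))$ determine the output. So the polynomial map $\Phi$ is injective on $\Theta$. Outside a proper algebraic subset, $\Phi$ has constant rank less than $D$. There it is, in local coordinates, a projection with fibres of positive dimension. Since $\Theta$ meets each fibre at most once, it has measure zero by Fubini's theorem. Hence, for a Gaussian $\theta$, the learner almost surely asks at least $D$ membership queries. ∎

The trees of $W$ have DAGs of size at most $2r$, and the oracle returns only such trees until the target is determined. The lower bound is therefore not caused by large counterexamples.

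**Corollary 1.** *Fix an alphabet of maximal arity $p\ge2$, and let $r\to\infty$. If the counterexamples are DAGs of size $s=o(r^{2p-2})$, then `Learn` asks at most $(1+o(1))|A|$ membership queries in expectation. If they are DAGs of least size, it asks at most $|A|+O(r^{5/2})$ in expectation. For the fields and learners of Proposition 1, the leading term $|A|$ cannot be reduced.*

*Proof.* We have $|A|=\Theta(r^{p+1})$, so the first claim follows from Theorem 2(a) and the last from Proposition 1. Two inequivalent MTAs with $n$ states in total differ on a tree that has a DAG of size at most $n$ ([Sei90]; see the introduction of [MW15]). Counterexamples of least size thus have $s\le2r$, which gives the second claim. ∎

## 5 Conclusion

We have reduced the analysis of a compressed counterexample to a local search among its probes. Over any field, a nonzero multiplicity tree automaton can then be learned from DAG counterexamples with $r$ equivalence queries and, in expectation, $|A|+r^2(\sqrt{ps}+p)$ membership queries. The square-root dependence on $s$ extends to straight-line grammars, at the price of a factor $\sqrt r$ in that term.

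We have not shown that the second term is optimal. Finding a critical node under an arbitrary marking of a DAG can require $\Omega(\sqrt s)$ tests, even with randomization [GP14]. This is not a lower bound for learning, because our markings come from a small automaton and a learner may query other trees. Whether a polynomial-time learner can manage with $\mathrm{poly}(|A|,\log s)$ queries on DAG counterexamples is left open.
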